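\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The non-submodularity of Intersection over Union has an exact price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Intersection over Union (IoU) loss is not submodular in the predicted set, so it cannot simply be added to a graph cut. We determine what this costs. The sum of a submodular energy and the IoU loss can be minimized in polynomial time with additive error $(5\sqrt5-11)/2\approx0.0902$, and within a factor $(13+5\sqrt5)/22\approx1.0991$ if the energy is nonnegative. Both constants are optimal. Improving either takes exponentially many evaluations of the energy and, under the Small-Set Expansion Hypothesis, is NP-hard for graph cuts on the 8-connected pixel grid. On the 4-connected grid, in contrast, there is a polynomial-time approximation scheme. These facts follow from two general theorems. The first gives the optimal error for every continuous function of a fixed number of pixel counts. The second minimizes a graph cut with unary terms and approximately prescribed counts, within a factor $1+\eps$, on all graphs that exclude a fixed minor. It extends the bicriteria scheme for planar bisection.
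\end{abstract}

\noindent\textbf{Keywords:} Intersection over Union $\cdot$ Submodular minimization $\cdot$ Lov\'asz extension $\cdot$ Graph cuts $\cdot$ Bisection

\section{Definitions}

Let $V=\{1,\dots,m\}$ be the set of pixels.

\begin{definition}
An energy $f:2^V\to\mathbb{Q}$ is submodular if $f(A\cup\{v\})-f(A)\ge f(B\cup\{v\})-f(B)$ whenever $A\subseteq B$ and $v\notin B$. Its Lov\'asz extension is
\[
\hat f(u)=\int_0^1 f(\{v:u_v\ge\theta\})\,d\theta,\qquad u\in[0,1]^V.
\]
\end{definition}

A general energy is given by an evaluation oracle. Running times may depend polynomially on the bit length of its values.

\begin{definition}
A Potts energy on a graph $G$ with vertex set $V$ has the form
\[
f(A)=\sum_{v\in A}\alpha_v+\sum_{v\notin A}\beta_v+\cut(A),
\]
where $\cut(A)$ is the total cost $c_e$ of the edges $e$ with exactly one end in $A$, and all $\alpha_v,\beta_v,c_e$ are nonnegative rationals.
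\end{definition}

Potts energies are submodular. Unary terms of any sign can be put in this form by adding a constant.

\begin{definition}
Let $\emptyset\ne Y\subsetneq V$ and $\rho=|Y|/m$. For $A\subseteq V$ put
\[
x(A)=\frac{|A\cap Y|}{|Y|}\in[0,1],\qquad w(A)=\frac{|A\cup Y|}{|Y|}\in[1,1/\rho],\qquad \IoU_Y(A)=\frac{x(A)}{w(A)}.
\]
The two objectives to be minimized are
\[
F^+(A)=f(A)+\bigl(1-\IoU_Y(A)\bigr),\qquad F^-(A)=f(A)-\bigl(1-\IoU_Y(A)\bigr).
\]
The error of a set $A$ for an objective $F$ is $F(A)-\min F$.
\end{definition}

A weight $\lambda>0$ in front of the loss multiplies all the errors below by $\lambda$, since $f$ can be rescaled.

\begin{definition}
Let $V$ be partitioned into nonempty classes $V_1,\dots,V_k$, and let $z(A)=(|A\cap V_i|/|V_i|)_{i\le k}$. A count potential is a continuous function $\varphi:[0,1]^k\to\mathbb{R}$ whose values at rational points are rational and computable in polynomial time. A chain consists of points $z^0\le\dots\le z^r$ of $[0,1]^k$, ordered coordinatewise, and positive weights $p_0,\dots,p_r$ of sum $1$. Its gap is
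\[
\sum_jp_j\varphi(z^j)-\varphi\Bigl(\sum_jp_jz^j\Bigr).
\]
We write $\Delta(\varphi)\ge0$ for the supremum of the gaps of all chains.
\end{definition}

With the classes $Y$ and $V\setminus Y$ we have $x=z_1$ and $w=1+z_2(1-\rho)/\rho$. So $\pm(1-\IoU_Y)$ are count potentials for each rational $\rho$.

\section{The context of this work}

Kerdoncuff and Emonet \cite{KE} showed that neither $\IoU_Y$ nor $-\IoU_Y$ is submodular in the predicted set $A$. Berman et al.\ \cite{reply} confirmed this, and explained that it does not contradict \cite{YB,softmax}, where the variable is the set of mispredictions $A\triangle Y$. That change of variable settles the matter when the loss stands alone. It does not help when the loss is added to an energy, because a graph cut is submodular in $A$ and in general not in $A\triangle Y$.

Such sums are what one has to minimize in order to train a structured model for the IoU. Structured support vector machines need the minimum of $F^-$ \cite{svm}, and direct loss minimization uses either sign \cite{direct}. The objective $F^+$ also describes segmentation guided by a template $Y$. Linear relaxations and message passing have been used for this task \cite{ranjbar,tarlow}, and dynamic programming solves it on tree-like models \cite{bauer}. To our knowledge the best achievable guarantee was not known. The recent lower bound on the dimension of calibrated convex surrogates for the IoU \cite{zhang} concerns a different question, with no energy. Put
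\[
\gamma=\frac{5\sqrt5-11}{2},\qquad \gamma(\rho)=\max_{\sqrt\rho\le s\le1}\frac{s^2(1-s)}{1+s}.
\]
The logarithmic derivative of the last fraction is $2/s-2/(1-s^2)$. So the fraction is largest at $s_*=(\sqrt5-1)/2$, where it equals $s_*^5=\gamma$. Hence $\gamma(\rho)\le\gamma$, with equality when $\rho\le s_*^2\approx0.38$.

\begin{theorem}\label{thm:iou}\leavevmode
\begin{enumerate}
\item[(a)] For submodular $f$, a deterministic polynomial-time algorithm minimizes $F^+$ with error at most $\gamma(\rho)$, and $F^-$ with error at most $(1-\sqrt\rho)^2$. If $f\ge0$, it minimizes $F^+$ within the factor $1/(1-\gamma)=(13+5\sqrt5)/22$.
\item[(b)] The two errors are optimal for every fixed rational $\rho\in(0,1)$, and the factor is optimal when $\rho$ is unrestricted. An algorithm that achieves a smaller constant with probability $2/3$ needs $2^{\Omega(m)}$ evaluations of $f$, for infinitely many $m$. Under the Small-Set Expansion Hypothesis \cite{RS}, achieving a smaller constant is NP-hard even for Potts energies on the 8-connected grid.
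\item[(c)] Fix $h$ and $\eps>0$. For Potts energies on graphs with no $K_h$ minor, which include the 4-connected grid when $h=5$, a deterministic polynomial-time algorithm minimizes $F^+$ within the factor $1+\eps$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) come from a result about all count potentials. These include the Dice loss, volume priors and histogram matching terms with a fixed number of bins.

\begin{theorem}\label{thm:general}
Fix $k$ and a count potential $\varphi$, and consider $F(A)=f(A)+\varphi(z(A))$ with $f$ submodular.
\begin{enumerate}
\item[(a)] Error at most $\Delta(\varphi)$ is achievable in deterministic polynomial time.
\item[(b)] Fix rational proportions $|V_i|/m$ and a constant $0\le D'<\Delta(\varphi)$. Achieving error $D'$ with probability $2/3$ needs $2^{\Omega(m)}$ evaluations of $f$, for infinitely many $m$. Under the Small-Set Expansion Hypothesis it is NP-hard for Potts energies.
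\item[(c)] We have $\Delta(\varphi)=0$ if and only if $\varphi$ is concave on every segment $[z,z']$ with $z\le z'$.
\end{enumerate}
\end{theorem}

Thus either the problem is exactly solvable in polynomial time, or some constant error already takes exponential time. Part (c) of Theorem~\ref{thm:iou} comes from the next result, which shows that this barrier disappears on minor-free graphs.

\begin{theorem}\label{thm:minor}
Fix $h,k$ and $\eps>0$. Given a Potts energy $f$ on a graph with no $K_h$ minor and probability measures $a_1,\dots,a_k$ on $V$, one can compute in deterministic polynomial time a list of sets with the following property. For every $B\subseteq V$, some $A$ in the list satisfies
\[
f(A)\le(1+\eps)f(B)\qquad\text{and}\qquad|a_i(A)-a_i(B)|\le\eps\quad\text{for all }i.
\]
\end{theorem}

The closest earlier result is the bicriteria scheme for bisection of Fox, Klein and Mozes \cite{FKM}, which treats planar graphs, one measure and no unary terms. Their proof builds a spanner in the planar dual. Ours rounds a linear program, and this removes all three restrictions. In particular it gives a bicriteria approximation scheme for minimum bisection in every proper minor-closed class.

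Several ingredients are borrowed. Relaxing count constraints by Lagrange multipliers is the idea of \cite{lim,nagano}, and our algorithm for Theorem~\ref{thm:general} solves the primal form of that relaxation. The functions that hide a set in Section~\ref{sec:lower} are those of Svitkina and Fleischer \cite{SF}, with other parameters. Conditioning the solution of a hierarchy in order to preserve a cardinality constraint goes back to \cite{BRS,RT}. The graph decompositions are those of \cite{KPR,baker,DHK}.

\section{Proof of the upper bounds}

\subsection{General count potentials}

We prove parts (a) and (c) of Theorem~\ref{thm:general}. Extend $z$ linearly to $[0,1]^V$. For each of the at most $(m+1)^k$ values $\zeta$ that $z$ takes on sets, compute
\[
u\in\arg\min\{\hat f(u):u\in[0,1]^V,\ z(u)=\zeta\}.
\]
This takes polynomial time, because $\hat f$ is a convex polyhedral function whose epigraph is separated by the greedy algorithm \cite{lovasz,GLS}. List the level sets $A_\theta=\{v:u_v\ge\theta\}$ for $0<\theta\le1$. Among the sets listed for all $\zeta$, return one that minimizes $F$.

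Let $B$ be optimal, consider $\zeta=z(B)$, and let $\theta$ be uniform. The indicator of $B$ is feasible, so
\begin{equation}\label{eq:round}
\E f(A_\theta)=\hat f(u)\le f(B),\qquad \E z(A_\theta)=z(B).
\end{equation}
The sets $A_\theta$ are nested, so the law of $z(A_\theta)$ is a chain. Therefore $\E F(A_\theta)\le F(B)+\Delta(\varphi)$, which proves (a).

For (c), the stated concavity says exactly that chains with two points have gap at most $0$. Suppose that it holds. In a longer chain, replace $z^0$ and $z^1$ by their barycenter, with weight $p_0+p_1$. This gives a shorter chain with the same mean and no smaller gap. By induction every gap is at most $0$. \qed

\subsection{The gap of the IoU}

\begin{property}\label{prop:gap}
Let $x\in[0,1]$ and $w\in[1,1/\rho]$ be random variables with finitely many values. Then
\begin{equation}\label{eq:plus}
\frac{\E x}{\E w}-\E\frac xw\le\gamma(\rho).
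\end{equation}
If the values of $(x,w)$ are totally ordered coordinatewise, then also
\begin{equation}\label{eq:minus}
\E\frac xw-\frac{\E x}{\E w}\le(1-\sqrt\rho)^2.
\end{equation}
Each bound is attained by a pair $(x,w)$ with two ordered values. Consequently $\Delta(1-\IoU_Y)=\gamma(\rho)$ and $\Delta(\IoU_Y-1)=(1-\sqrt\rho)^2$.
\end{property}

\begin{proof}
The left side of \eqref{eq:plus} is $\E[x(1/\E w-1/w)]$. It is largest when $x$ is the indicator of $U=\{w>\E w\}$. Let $p=\Pr(U)$, which we may assume positive, and write $\E[w\mid U]=s^{-2}$ with $\sqrt\rho\le s<1$. Then $\E w\ge1-p+ps^{-2}$, and $\E[x/w]\ge ps^2$ by Jensen's inequality. With $y=s^2+p(1-s^2)$ we get
\begin{align*}
\frac{\E x}{\E w}-\E\frac xw&\le ps^2\Bigl(\frac1y-1\Bigr)
=\frac{s^2}{1-s^2}\Bigl(1+s^2-y-\frac{s^2}{y}\Bigr)\\
&\le\frac{s^2(1-s)^2}{1-s^2}=\frac{s^2(1-s)}{1+s}.
\end{align*}
Equality holds if $(x,w)=(1,s^{-2})$ with probability $s/(1+s)$ and $(x,w)=(0,1)$ otherwise.

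For \eqref{eq:minus}, Chebyshev's sum inequality gives $\E[x/w]\le\E x\cdot\E[1/w]$. Convexity gives $1/w\le1+\rho-\rho w$ on $[1,1/\rho]$. So the left side is at most
\[
\E x\cdot\Bigl(1+\rho-\rho\,\E w-\frac1{\E w}\Bigr)\le(1-\sqrt\rho)^2.
\]
Equality holds if $x=1$, $w\in\{1,1/\rho\}$ and $\E w=\rho^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iou}(a)]
The two errors follow from Theorem~\ref{thm:general}(a) and Property~\ref{prop:gap}. Now let $f\ge0$, let $B$ minimize $F^+$, and let $t$ be the value returned. We show that $(1-\gamma)t\le F^+(B)$. This is trivial if $t=0$, and follows from $t\le F^+(B)+\gamma$ if $t\ge1$.

Let $0<t<1$. Take $A_\theta$ as in \eqref{eq:round}, and write $x=x(A_\theta)$, $w=w(A_\theta)$ and
\[
x'=\max\{0,\ x-(1-t)w\}/t.
\]
Since $x\le1\le w$, we have $x'\in[0,1]$. The inequalities $f(A_\theta)\ge0$ and $F^+(A_\theta)\ge t$ together say that $f(A_\theta)\ge tx'/w$. By \eqref{eq:round}, and \eqref{eq:plus} for the pair $(x',w)$,
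\[
f(B)\ge t\,\E\frac{x'}{w}\ge t\,\frac{\E x'}{\E w}-\gamma t\ge\IoU_Y(B)-(1-t)-\gamma t.
\]
This is the required inequality.
\end{proof}

\subsection{An uncertain ground truth}

The same additive constant holds when $Y$ is random, as it is at prediction time. The proof adds exhaustive sampling \cite{AKK}. For $f=0$ the problem is the Jaccard median, which has an approximation scheme \cite{median}.

\begin{property}
Given a submodular $f$ and an explicitly listed distribution of nonempty sets $Y$, one can minimize $f(A)+\E_Y[1-\IoU_Y(A)]$ with error $\gamma+\eps$, in time $m^{O(1/\eps^2)}$ times a polynomial in the input size.
\end{property}

\begin{proof}
We try the empty set separately, so assume that an optimal set $B$ has size $b\ge1$. For a tuple of $\lceil4/\eps^2\rceil$ pixels, let $q_Y$ be the fraction of them that lie in $Y$. If they are drawn independently from $B$, then $q_Y$ has mean $|B\cap Y|/b$ and standard deviation at most $\eps/4$. So for some tuple the indicator $u$ of $B$ satisfies
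\[
u(V)=b,\qquad \E_Y\bigl|u(Y)/b-q_Y\bigr|\le\eps/4,
\]
where $u(Y)=\sum_{v\in Y}u_v$. For every $b$ and every tuple, minimize $\hat f$ on $[0,1]^V$ under these constraints, and list the level sets of the minimizer $u$. Return the best listed set.

For the right choice, $\hat f(u)\le f(B)$ and $\E_Y\bigl|u(Y)-|B\cap Y|\bigr|\le\eps b/2$. The function $J_Y(I)=I/(b+|Y|-I)$ is $(2/b)$-Lipschitz on $[0,\min(b,|Y|)]$. Hence $\E_YJ_Y(u(Y))\ge\E_Y\IoU_Y(B)-\eps$. Finally \eqref{eq:plus} gives $\E_\theta\IoU_Y(A_\theta)\ge J_Y(u(Y))-\gamma$ for every $Y$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:general}(b) and then Theorem~\ref{thm:iou}(b). From any chain we build an energy for which an algorithm can reach only the points of the chain, although a hidden set reaches their mean.

\subsection{From a chain to an energy}

Let $\rho_i$ be the prescribed proportions. By continuity there is a chain of distinct rational points, with rational weights, whose gap $D$ exceeds $D'$. For $1\le j\le r$ put $u_j=p_j+\dots+p_r\in(0,1)$, and let $q$ be a common denominator of these numbers. Put $z^{-1}=(0,\dots,0)$ and $z^{r+1}=(1,\dots,1)$.

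Let $W$ be a set whose size $n$ is a multiple of $q$, and write $\mu(S)=|S|/n$ for $S\subseteq W$. The pixels form $N$ rows, each a copy of $W$, where $N$ makes all the numbers $N\rho_iz_i^j$ integers. Each row belongs to one class and to one \emph{layer} $j\in\{0,\dots,r+1\}$. Class $i$ has $N\rho_i(z_i^j-z_i^{j-1})$ rows in layer $j$.

For $A\subseteq V$ and $1\le j\le r$, let $S_j\subseteq W$ be the trace of $A$ on the first row of layer $j$. Call $A$ \emph{regular} if it contains layer $0$, avoids layer $r+1$, has trace $S_j$ on every row of layer $j$, and satisfies $S_1\supseteq\dots\supseteq S_r$. In that case
\begin{equation}\label{eq:counts}
z(A)=z^0+\sum_{j=1}^r\mu(S_j)(z^j-z^{j-1}).
\end{equation}
Regularity is a conjunction of conditions of the forms $v\in A$, $v\notin A$, $v\in A\Leftrightarrow v'\in A$ and $v\in A\Rightarrow v'\in A$. Let $P(A)$ be the number of conditions violated. Up to an additive constant, $P$ is a Potts energy, because $X(1-X')=(|X-X'|+X-X')/2$ for bits $X,X'$.

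Fix a rational $M\ge(2r+2)\max|\varphi|$. Given nonnegative submodular functions $g_1,\dots,g_r$ on $W$, define the submodular energy
\begin{equation}\label{eq:energy}
f(A)=M\,P(A)+\sum_{j=1}^rg_j(S_j)+\sum_{j=1}^r\mu(S_j)\bigl(\varphi(z^{j-1})-\varphi(z^j)\bigr).
\end{equation}
For a rational $0<\eta<1/2$, call the family $(g_j)$
\begin{itemize}
\item \emph{closed} if $g_j(S)\ge M$ for all $j$ and all $S$ with $\eta\le\mu(S)\le1-\eta$;
\item \emph{open} if there are sets $R_1\supseteq\dots\supseteq R_r$ with $\mu(R_j)=u_j$ and $g_j(R_j)\le\eta$.
\end{itemize}

\begin{property}\label{prop:reduction}
If the family is open, then $\min F\le\varphi(z^0)-D+r\eta$. If it is closed, then $\min F\ge\varphi(z^0)-\omega(\eta)$, where $\omega$ depends only on $\varphi$ and the chain, and $\omega(\eta)\to0$ as $\eta\to0$.
\end{property}

\begin{proof}
In the open case take the regular set with $S_j=R_j$. By \eqref{eq:counts} its count vector is $\sum_jp_jz^j$. The last sum in \eqref{eq:energy} equals $\varphi(z^0)-\sum_jp_j\varphi(z^j)$. This gives the first bound.

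In the closed case, suppose first that $A$ is not regular or that some $\mu(S_j)$ lies in $[\eta,1-\eta]$. Then $F(A)\ge M-(2r+1)\max|\varphi|\ge\varphi(z^0)$. Otherwise there is $l\in\{0,\dots,r\}$ such that $\mu(S_j)>1-\eta$ for $j\le l$ and $\mu(S_j)<\eta$ for $j>l$. Then $\|z(A)-z^l\|_\infty\le\eta$, and the last sum in \eqref{eq:energy} is within $M\eta$ of $\varphi(z^0)-\varphi(z^l)$. The uniform continuity of $\varphi$ gives the second bound.
\end{proof}

Fix $\eta$ so small that $D-r\eta-\omega(\eta)>D'$. It remains to make open and closed families hard to tell apart.

\subsection{Energies given by an oracle}

Let $K=Mq/\eta$ and $\xi=\eta/K$. Order $W$ uniformly at random and let $R_j$ consist of its first $u_jn$ elements. Define
\begin{align*}
g_j^0(S)&=K\bigl[\min\{u_j,\ \mu(S)\}-u_j\mu(S)\bigr],\\
g_j^R(S)&=K\bigl[\min\{u_j,\ \mu(S),\ \mu(S\setminus R_j)+u_j^2+\xi\}-u_j\mu(S)\bigr].
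\end{align*}
The second minimum is the truncation at $u_j$ of the nondecreasing submodular function $\mu(S\setminus R_j)+\min\{\mu(S\cap R_j),u_j^2+\xi\}$. So both functions are submodular. Both are nonnegative, since $u_j\mu(S)\le\mu(S\setminus R_j)+u_j^2$.

The family $(g_j^0)$ is closed, because $g_j^0(S)=K\min\{u_j(1-\mu(S)),(1-u_j)\mu(S)\}$ and $u_j,1-u_j\ge1/q$. The family $(g_j^R)$ is open, because $g_j^R(R_j)\le K\xi=\eta$.

We have $\min\{u_j,\mu(S)\}\le u_j^2+(1-u_j)\mu(S)$. Hence $g_j^R(S)\ne g_j^0(S)$ implies
\[
\mu(S\cap R_j)>u_j\mu(S)+\xi.
\]
For fixed $S$ this has probability at most $e^{-2\xi^2n}$, by Hoeffding's inequality for sampling without replacement.

Let $f^0$ and $f^R$ be the corresponding energies. Take an algorithm that makes at most $T$ evaluations, fix its random bits, and run it on $f^0$. With probability at least $1-(T+1)re^{-2\xi^2n}$ over the ordering, $f^R$ agrees with $f^0$ on all its queries and on its output. It then returns the same set on $f^R$, and by Property~\ref{prop:reduction} this set has error greater than $D'$. Success with probability $2/3$ on every input therefore forces $T+1\ge\frac2{3r}e^{2\xi^2n}$. Since $m=Nn$ with $N$ constant, $T=2^{\Omega(m)}$.

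\subsection{Potts energies}

We use the main theorem of Raghavendra, Steurer and Tulsiani \cite{RST}, in the form for regular graphs given in \cite{APW}. For a regular edge-weighted graph on $W$, normalize $\cut(S)$ to be the probability that a random oriented edge leaves $S$. Under the Small-Set Expansion Hypothesis, for every $q\ge2$ and every sufficiently small $\xi>0$, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item The set $W$ splits into $q$ parts of equal size, each with cut at most $2\xi/q$.
\item Every $S$ satisfies $\cut(S)\ge\Pr(Z\le t<Z')-\xi$, where $Z,Z'$ are standard Gaussians with correlation $1-\xi/2$ and $\Pr(Z\le t)=\mu(S)$.
\end{itemize}
When $\mu(S)\in[\eta,1-\eta]$ the threshold $t$ is bounded, so for small $\xi$ the Gaussian probability is at least $c\sqrt\xi$, with $c=c(\eta)>0$. Take $g_j=\frac{\eta}{2\xi}\cut$ for all $j$. In the first case the family is open: let $R_j$ be the union of the first $u_jq$ parts. In the second case it is closed, once $\xi$ is small enough that $\frac\eta{2\xi}(c\sqrt\xi-\xi)\ge M$.

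The function \eqref{eq:energy} is now a Potts energy up to a constant. By Property~\ref{prop:reduction}, the value of any set with error at most $D'$ tells the two cases apart. This proves Theorem~\ref{thm:general}(b). \qed

\subsection{The IoU and the 8-connected grid}

By Property~\ref{prop:gap}, both errors in Theorem~\ref{thm:iou} are approached by the gaps of rational chains with $r=1$. This gives the additive lower bounds for oracles and for general graphs.

For the factor, take $\rho$ close to $s_*^2$, the points $z^0=(0,0)$ and $z^1=(1,1)$, and $p_1$ close to $s_*/(1+s_*)$. Then $D$ is close to $\gamma$ and $\varphi(z^0)=1$. The energy is $MP(A)+g_1(S_1)+\rho\mu(S_1)$, and $P$ contains only equivalences. So the energy is nonnegative, and in the graph case it is a Potts energy without any added constant. The two bounds of Property~\ref{prop:reduction} have ratio $(1-\omega(\eta))/(1-D+\eta)$, which can be made arbitrarily close to $1/(1-\gamma)$. Both arguments above apply to this ratio.

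It remains to draw a Potts instance with $r=1$ on a grid with $N$ rows and $n$ columns. Take $N=O(n^2)$ so that layer $1$ has more than $\binom n2$ rows, and place these rows consecutively. Arrange $W$ within each of them so that consecutive rows differ by at most one swap of adjacent elements, and the last row is the reverse of the first. This is possible because $\binom n2$ adjacent swaps reverse a list.

The copies of an element in consecutive rows are now neighbors in the 8-connected grid, and we impose the equivalences on these pairs. Any two elements of $W$ are side by side in some row, and we put the cost of their edge there. All other edges get cost $0$. Moving the costs does not change $f$ on regular sets. On the other sets, Property~\ref{prop:reduction} used only that these costs are nonnegative. This proves Theorem~\ref{thm:iou}(b). \qed

\section{Proof of the approximation scheme}

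We now prove Theorem~\ref{thm:minor}. Rounding with one threshold preserves the energy but lets the counts fluctuate. Independent thresholds on many light blocks concentrate the counts, but we pay for the edges between blocks. We will fix the labels of a bounded number of pixels so that this payment becomes negligible.

\subsection{Three decompositions}

For every $h$ there is a constant $C_h$ for which the following hold. In the first two statements the graph has no $K_h$ minor.
\begin{enumerate}
\item[(D1)] Given edge costs $c_e\ge0$, a pseudometric $d$ on the vertices and $\delta>0$, one can find in polynomial time a partition into connected pieces of $d$-diameter at most $\delta$, such that the edges between pieces cost at most $(C_h/\delta)\sum_ec_ed(e)$ in total. Here $d(e)$ is the distance between the ends of $e$. This is the decomposition of Klein, Plotkin and Rao \cite{KPR,FT} for the edge lengths $d(e)$, whose path metric dominates $d$.
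\item[(D2)] For every fixed $t\ge1$, one can partition the edges in polynomial time into $t+1$ classes, such that deleting any one class leaves treewidth at most $C_ht$ \cite{DHK}. For planar graphs this is Baker's layering \cite{baker}.
\item[(D3)] In a graph of treewidth $b$ with nonnegative vertex weights of sum $k$, one can delete at most $(b+1)k/\nu$ vertices so that every remaining component has weight at most $\nu$.
\end{enumerate}
For (D3), root a tree decomposition. Repeatedly choose a deepest node whose subtree holds remaining weight more than $\nu$, delete its bag, and set aside the other vertices of the subtree. There are at most $k/\nu$ steps. When $b$ and $k/\nu$ are constants, exhaustive search finds a suitable set in polynomial time.

\subsection{The linear program}

We may assume that $\eps<1$ is rational. Choose $\eta$, the reciprocal of an integer, so small that
\begin{equation}\label{eq:eta}
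1+3\eta\le(1+\eps)(1-6k\eta/\eps),
\end{equation}
and put
\[
\delta=\eta\,3^{-1/\eta},\qquad t=\lceil C_h/(\delta\eta)\rceil,\qquad \ell=\lceil(C_ht+1)k/\eta^2\rceil.
\]
These constants depend only on $h,k,\eps$. We run the procedure below for every $\zeta$ in a finite rational grid that comes within $\eps/4$ of each point of $[0,1]^k$ in the maximum norm. For the analysis, fix $B$ and a grid point with $|a_i(B)-\zeta_i|\le\eps/4$ for all $i$.

We solve the following Sherali--Adams program \cite{SA}. Its variables describe a probability law for labels $X_S\in\{0,1\}^S$, for each $S\subseteq V$ with $|S|\le\ell+2$. These laws must agree on common subsets, so we denote them all by $\Pr$. For all $|H|\le\ell$, $\sigma\in\{0,1\}^H$ and $i\le k$ we require
\begin{equation}\label{eq:lp}
\Bigl|\sum_va_i(v)\Pr(X_v=1,X_H=\sigma)-\zeta_i\Pr(X_H=\sigma)\Bigr|\le\frac\eps4\Pr(X_H=\sigma).
\end{equation}
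Writing $d(v,v')=\Pr(X_v\ne X_{v'})$, we minimize
\[
\Lambda=\sum_v\bigl(\alpha_v\Pr(X_v=1)+\beta_v\Pr(X_v=0)\bigr)+\sum_ec_ed(e).
\]
The program has polynomial size. The indicator of $B$ gives a feasible solution, so the optimum satisfies $\Lambda\le f(B)$. Since any three labels have a joint law, $d$ is a pseudometric.

\subsection{Choosing the pixels to fix}

Apply (D1) and contract each piece to a vertex. The contracted graph has no $K_h$ minor, and its edges cost at most $C_h\Lambda/\delta$ in total. Apply (D2) to it and discard the cheapest class. The \emph{discarded} edges cost at most $\eta\Lambda$, and what remains has treewidth at most $C_ht$.

Weigh the pieces by $a=a_1+\dots+a_k$ and apply (D3) with $\nu=\eta^2$. It deletes at most $\ell$ pieces, which we call \emph{hubs}. Merge the remaining components into \emph{groups}, two at a time, as long as the weight of the union stays at most $\eta^2$. At the end at most one group has weight at most $\eta^2/2$, so there are at most $2k/\eta^2+1$ groups. The hubs and the groups partition $V$, and every edge between two groups is a discarded edge.

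Let $H$ contain one pixel of each hub. Draw $\sigma$ from the law of $X_H$, and put
\[
u_v=\Pr(X_v=1\mid X_H=\sigma),\qquad \psi(v)=\E_\sigma\min(u_v,1-u_v).
\]
The number $\psi(v)$ does not depend on $\sigma$. It measures the uncertainty left at $v$ once the labels of $H$ are known. The joint law on $H\cup\{v,v'\}$ gives
\begin{equation}\label{eq:lip}
|\psi(v)-\psi(v')|\le\E_\sigma|u_v-u_{v'}|\le d(v,v').
\end{equation}
Since $\psi$ vanishes on $H$, it is at most $\delta$ on every hub.

Rounding the two ends of an edge independently will cost about $\psi$ times the cost of the edge. On the boundaries of the hubs this only gives the bound $\delta\cdot C_h\Lambda/\delta$, which is too large. We therefore surround all the hubs with a single larger region.

\begin{property}\label{prop:region}
Let $R_\tau=\{v:\psi(v)\le\tau\}$. One can find $\tau\in[\delta,\eta]$ with $\tau\,\cut(R_\tau)\le\eta\Lambda$.
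\end{property}

\begin{proof}
The minimum $Q$ of $\tau\,\cut(R_\tau)$ on $[\delta,\eta]$ is attained at $\delta$ or at a value of $\psi$, so it can be computed. By \eqref{eq:lip},
\[
\frac Q\eta\le Q\ln\frac\eta\delta\le\int_\delta^\eta\cut(R_\tau)\,d\tau\le\sum_{e=vv'}c_e|\psi(v)-\psi(v')|\le\Lambda.\qedhere
\]
\end{proof}

Fix this $\tau$ and let $R=R_\tau$. The \emph{blocks} are $R$ and the sets $\Gamma\setminus R$, where $\Gamma$ is a group. They partition $V$, because $R$ contains the hubs.

\subsection{Rounding}

After drawing $\sigma$, draw an independent uniform threshold in $(0,1]$ for each block. Put $v$ in $A$ if $u_v$ is at least the threshold of its block. There are at most $2^\ell(m+1)^{2k/\eta^2+2}$ possible outcomes $A$, and the algorithm adds all of them to its list. We show that one of them has the required properties.

\paragraph{The energy.}
Given $\sigma$, the pixel $v$ lies in $A$ with probability $u_v$. So the expected unary cost is that of the linear program. An edge $vv'$ inside a block is cut with probability $|u_v-u_{v'}|$. An edge between two blocks is cut with probability
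\begin{align*}
u_v(1-u_{v'})+u_{v'}(1-u_v)&=|u_v-u_{v'}|+2\min(u_v,u_{v'})\bigl(1-\max(u_v,u_{v'})\bigr)\\
&\le|u_v-u_{v'}|+2\min(u_v,1-u_v).
\end{align*}
Now average over $\sigma$ and use \eqref{eq:lip}. An edge $e$ inside a block is cut with probability at most $d(e)$. An edge with exactly one end $v$ in $R$ is cut with probability at most $d(e)+2\psi(v)\le d(e)+2\tau$. Every other edge joins two groups, so it is a discarded edge. By Property~\ref{prop:region},
\begin{equation}\label{eq:cost}
\E f(A)\le\Lambda+2\tau\,\cut(R)+\eta\Lambda\le(1+3\eta)f(B).
\end{equation}

\paragraph{The counts.}
Fix $i$ and split the deviation $\sum_va_i(v)(\mathbf 1_{v\in A}-u_v)$ into the part in $R$ and the rest. For $v\in R$,
\[
\E|\mathbf 1_{v\in A}-u_v|=\E_\sigma[2u_v(1-u_v)]\le2\psi(v)\le2\eta.
\]
So the first part has expected absolute value at most $2\eta$. Given $\sigma$, the other blocks contribute independent centered terms. Their total variance is at most $\sum_\Gamma a_i(\Gamma)^2\le\eta^2$. Hence
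\[
\E\Bigl|a_i(A)-\sum_va_i(v)u_v\Bigr|\le3\eta.
\]
Call an outcome \emph{good} if this deviation is at most $\eps/2$ for all $i$. By Markov's inequality, good outcomes have probability at least $1-6k\eta/\eps$. By \eqref{eq:lp}, $\sum_va_i(v)u_v$ is always within $\eps/4$ of $\zeta_i$, hence within $\eps/2$ of $a_i(B)$. So every good outcome satisfies $|a_i(A)-a_i(B)|\le\eps$ for all $i$.

Since $f\ge0$, inequalities \eqref{eq:cost} and \eqref{eq:eta} give $\E[f(A)\mid\text{good}]\le(1+\eps)f(B)$. Some good outcome therefore has energy at most $(1+\eps)f(B)$. This proves Theorem~\ref{thm:minor}. \qed

\subsection{Application to the IoU}

Let $\varphi$ be a fixed count potential, and take $a_i$ uniform on $V_i$. By uniform continuity, Theorem~\ref{thm:minor} with a small enough precision yields a set $A$ such that
\begin{equation}\label{eq:anyphi}
f(A)+\varphi(z(A))\le\min_B\bigl[(1+\eps)f(B)+\varphi(z(B))\bigr]+\eps.
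\end{equation}
This covers $F^+$ and $F^-$ when $\rho$ is fixed. For $F^+$ we now remove both the additive term and the dependence on $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:iou}(c)]
Let $\eps\le1/2$, let $B$ be optimal, and put $x_0=x(B)$ and $w_0=w(B)$. We produce candidates for two cases and return the best one.

Suppose that $F^+(B)<\eps$. Then $1/w_0\ge\IoU_Y(B)>1-\eps$. One minimum cut finds a set $A$ that minimizes
\[
f(A)+\frac{|A\triangle Y|}{|Y|}=f(A)+w(A)\bigl(1-\IoU_Y(A)\bigr).
\]
This function is at least $F^+$ everywhere, and at most $w_0F^+(B)$ at $B$. So $F^+(A)\le F^+(B)/(1-\eps)\le(1+2\eps)F^+(B)$.

Suppose that $F^+(B)\ge\eps$. We try all $O(m^2)$ possible values of $\kappa=x_0/w_0^2$. The function $f'=f+\kappa(w-1)$ is a Potts energy on the same graph, and $f'(B)\le F^+(B)+1$. Apply Theorem~\ref{thm:minor} to $f'$, with precision $\eps^2$ and the uniform measure on $Y$. Some listed set $A$ has $f'(A)\le(1+\eps^2)f'(B)$ and $|x(A)-x_0|\le\eps^2$. By the convexity of $1/w$,
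\[
\IoU_Y(A)\ge\frac{x_0}{w(A)}-\eps^2\ge\IoU_Y(B)-\kappa\bigl(w(A)-w_0\bigr)-\eps^2.
\]
Therefore
\[
F^+(A)\le F^+(B)+f'(A)-f'(B)+\eps^2\le(1+\eps^2)F^+(B)+2\eps^2\le(1+3\eps)F^+(B).
\]
Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\section{Explanation of the two constants}

The two computations in \cite{KE} correspond to the two extremal chains of Property~\ref{prop:gap}. The first computation adds a pixel outside $Y$ and detects the convexity of $1/w$. Its chain keeps $x=1$ and moves only $w$. It gives the error $(1-\sqrt\rho)^2$ for $F^-$, which tends to $1$ for small objects. In that limit, no efficient algorithm for general submodular energies has a better worst-case error than ignoring the loss.

The second computation adds a pixel of $Y$ and detects that it is worth less when the union is large. Its chain raises $x$ and $w$ together, and gives the much smaller error $\gamma$ for $F^+$. Inequality \eqref{eq:plus} also has a direct meaning for the non-convex Lov\'asz extension considered in \cite{KE}. It is never more than $\gamma$ below the usual soft IoU:
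\[
\widehat{\IoU_Y}(u)\ge\frac{u(Y)}{|Y|+u(V\setminus Y)}-\gamma\qquad\text{for all }u\in[0,1]^V.
\]

A failure of submodularity does not by itself make the problem hard. The potential $-(z_1-z_2)^2$ is not submodular, yet it has $\Delta=0$. More generally, Theorem~\ref{thm:general} shows that a quadratic potential $-z^\top Qz$ can be added to every submodular energy at no loss exactly when the matrix $Q$ is copositive. The IoU has a price because it fails to be concave along nested sets.

Three limits remain. The lower bound for oracles is unconditional, but the one for Potts energies rests on the Small-Set Expansion Hypothesis. For fixed $h$, the scheme of Theorem~\ref{thm:minor} has running time $m^{2^{O(k/\eps^2)}}$, so it is not a practical algorithm. Finally, for $F^-$ the running time behind \eqref{eq:anyphi} depends on $\rho$, and we do not know whether this is necessary.

\end{document}
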